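\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\overline{x}}
\newcommand{\xs}{x^\star}
\newcommand{\bb}{\overline{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Recovery Guarantees of Overparametrized Untrained Networks\\
on Nonconvex Signal Models, up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

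\begin{document}
\maketitle

\begin{abstract}
General guarantees for untrained networks combine overparametrization, which makes training converge, with restricted injectivity on the range of the network, which makes the limit accurate. With fewer measurements than unknowns, the two requirements conflict. We show that discrete stochastic training removes the conflict: injectivity is then needed only on the signal model, which may be nonconvex and far smaller than the range. Let the model be a sum of $L$ arbitrary sets of $k$ vectors, so that it has up to $k^L$ elements. A two-layer network with $Lk$ neurons, trained on the data fit alone from almost any initialization, recovers the signal stably and at a polynomial rate as soon as a normalized restricted injectivity constant exceeds $1/2$. Gradient flow on the same network can fail under the same hypothesis. The threshold is sharp: below $1/2$, no polynomial-time algorithm succeeds, unless planted cliques can be found in polynomial time.
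\end{abstract}

\noindent{\bf Keywords:} Inverse problems, Deep Image/Inverse Prior, Overparametrization, Stochastic gradient descent, Restricted injectivity, Implicit regularization

\section{Introduction}
{\noindent\bf Problem statement.~}
We wish to estimate a signal $\xb\in\R^n$ from
\begin{equation}\label{eq:prob}
y=A\xb+\varepsilon ,
\end{equation}
where $A\in\R^{m\times n}$ is known, $\varepsilon$ is an unknown noise, and $m$ may be much smaller than $n$. This is only possible with prior knowledge, which we express by saying that $\xb$ is close to a known set $\Sigma$, the signal model. The Deep Image Prior (DIP)~\cite{dip} places the prior in the architecture of a network $g(u,\theta)$ with a fixed input $u$. The weights $\theta$ are then fitted by a gradient method so that $Ag(u,\theta)$ matches $y$, with no penalty and no projection on $\Sigma$. We ask which models can be recovered in this way by an overparametrized network, and under which condition on $A$.

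\medskip
{\noindent\bf Literature overview.~}
Buskulic, Fadili and Qu\'eau gave general guarantees for gradient flow~\cite{bfq-flow}, gradient descent~\cite{bfq} and inertial methods~\cite{bfq-inertia}. They bound the reconstruction error by the sum of an optimization error, a modeling error and a noise term, provided that $A$ is injective on a tangent cone to the set of signals generated by the network. They also point out a trade-off between this condition and expressivity. The trade-off is severe. Their convergence proof uses a surjective Jacobian, and a signal generated with a surjective Jacobian is interior to the range of the network. At such a signal the tangent cone is $\R^n$, and the condition becomes $\ker A=\{0\}$.

For $m<n$, recovery by overparametrized training has been proved one model at a time: smooth signals~\cite{hs,jj}, sparse and group sparse vectors~\cite{vkr,group}, and low-rank matrices~\cite{lmz}; see~\cite{cmr} for a recent survey. For a large class of parametrizations, gradient flow is a mirror flow, so that its implicit regularizer is convex~\cite{lwla}. Label noise adds a drift towards flat minima~\cite{blanc,lwa}, which gives sparse recovery in diagonal networks~\cite{haochen,lwa,pvrf}. These last results are the closest to ours. General nonconvex models are handled by algorithms that project on the model~\cite{bcdh,blumensath,hb}, by assuming that a nonconvex fit is solved globally~\cite{bora}, or for generators with random weights~\cite{hv}.

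\medskip
{\noindent\bf Contributions.~}
We consider all models of the form
\begin{equation}\label{eq:model}
\Sigma=\Sigma_1+\dots+\Sigma_L,\qquad \Sigma_\ell=\{v_{\ell1},\dots,v_{\ell k}\}\subset\R^n ,
\end{equation}
where the atoms $v_{\ell j}$ are arbitrary. Examples are images whose patches come from a codebook or from a sampled manifold, spike trains with one spike per window, and superpositions of $L$ parametric components. For $L=1$, $\Sigma$ is any finite set.

In Section~\ref{sec:guarantees} we prove that a two-layer network of width $Lk$, trained by stochastic gradient descent, obeys a recovery bound with the same three terms as in~\cite{bfq}, with restricted injectivity required on $\Sigma$ only. The result covers the mean square error (MSE) with a perturbed observation, and the $\ell_1$ loss with no perturbation other than the sampling of the measurements. It needs neither a small initial loss nor a small initialization. To our knowledge, it is the first guarantee of this kind for arbitrary nonconvex components. Its one quantitative hypothesis is that a constant $\mu\le1$, equal to $1$ when $L=1$, exceeds $1/2$. In Section~\ref{sec:lower} we show that gradient flow can fail under this hypothesis. Discretization, which costs a constant factor in~\cite{bfq}, is thus what produces recovery here. We also show that, under the planted clique conjecture, no efficient algorithm can lower the threshold $1/2$.

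\section{Preliminaries}
\subsection{General Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_1$ for the $\ell_1$ norm, $(e_i)$ for the canonical basis, and $[k]=\{1,\dots,k\}$. Atoms may be repeated in~\eqref{eq:model}. We set
\[
D=\max_{\ell,j,j'}\norm{A(v_{\ell j}-v_{\ell j'})}.
\]

\begin{definition}\label{def:net}
Let $u\in\R^d$ be a unit vector, $\phi(t)=t^2$ act componentwise, and $V_\ell\in\R^{n\times k}$ have the atoms of $\Sigma_\ell$ as columns. The network attached to $\Sigma$ is
\[
g(u,\theta)=\sum_{\ell=1}^LV_\ell\,\phi\Bigl(\frac{W_\ell u}{\norm{W_\ell u}}\Bigr),\qquad W_\ell\in\R^{k\times d}.
\]
Each term is called a head. The $W_\ell$ are trained and the $V_\ell$ are fixed.
\end{definition}

A gradient step on $W_\ell$ acts on $w_\ell=W_\ell u$ as a gradient step of the same size, so we take $\theta=(w_1,\dots,w_L)$. Each head uses the parametrization of the simplex by the sphere studied in~\cite{lmy}. The range of the network is $\conv\Sigma$. If $\Sigma$ affinely spans $\R^n$, the Jacobian is surjective wherever $\theta$ has no zero entry, so the network is overparametrized in the sense of~\cite{bfq}.

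\subsection{Restricted injectivity}
\begin{definition}\label{def:ri}
Fix $\xs=\sum_\ell v_\ell^\star\in\Sigma$, with $v^\star_\ell=v_{\ell j_\ell^\star}$. The operator $A$ is $(\lambda,\mu)$-injective on $\Sigma$ at $\xs$ if, for all $x=\sum_\ell v_\ell$ with $v_\ell\in\Sigma_\ell$,
\begin{align}
\norm{A(x-\xs)}&\ge\lambda\norm{x-\xs},\label{eq:lambda}\\
\norm{A(x-\xs)}^2&\ge\mu\sum_{\ell=1}^L\norm{A(v_\ell-v_\ell^\star)}^2.\label{eq:mu}
\end{align}
\end{definition}

Inequality~\eqref{eq:lambda} holds for some $\lambda>0$ exactly when $\xs$ is identifiable in $\Sigma$. Inequality~\eqref{eq:mu} limits the cancellation between the errors of different heads. Both concern $\Sigma$ alone, and neither prevents $\conv\Sigma$ from containing a continuum of solutions of $Ax=A\xs$.

\section{Recovery Guarantees with Stochastic Gradient Descent}\label{sec:guarantees}

\subsection{Main Assumptions}
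The network is trained by
\begin{equation}\label{eq:sgd}
\theta_{\tau+1}=\Pi\bigl(\theta_\tau-\gamma_\tau\nabla_\theta\loss_\tau(Ag(u,\theta_\tau))\bigr),\qquad x_\tau=g(u,\theta_\tau),
\end{equation}
where $\Pi$ rescales each $w_\ell$ to unit norm. This rescaling does not change the output. We study two schemes.
\begin{enumerate}[label=(S\arabic*)]
\item\label{s:mse} \emph{Perturbed MSE:} $\loss_\tau(z)=\frac12\norm{z-y-\sigma\xi_\tau}^2$ and $\gamma_\tau=\gamma$, where $\sigma>0$ and the $\xi_\tau$ are independent and uniform on $\{-1,1\}^m$.
\item\label{s:l1} \emph{Sampled $\ell_1$ loss:} $\loss_\tau(z)=|z_{i_\tau}-y_{i_\tau}|$ and $\gamma_\tau=\gamma(\tau+1)^{-\alpha}$, where the $i_\tau$ are independent and uniform on $[m]$. The derivative of $|\cdot|$ is $\sign$, with $\sign(0)=1$.
\end{enumerate}
We fix a point $\xs\in\Sigma$, typically a projection of $\xb$, and make two assumptions.

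\medskip
\begin{mdframed}
\begin{enumerate}[label={\bf A-\arabic*}]
\item\label{a:inj} $A$ is $(\lambda,\mu)$-injective on $\Sigma$ at $\xs$, with $\lambda>0$ and $\mu\in\,]1/2,1]$.
\item\label{a:init} The initial $w_\ell$ are unit vectors and $\Phi_0=-\sum_\ell\log w_{\ell j_\ell^\star}^2$ is finite.
\end{enumerate}
\end{mdframed}
\medskip

For $L=1$, \ref{a:inj} is plain identifiability. Assumption \ref{a:init} holds for almost every choice of unit vectors. The uniform initialization $w_{\ell j}=k^{-1/2}$ gives $\Phi_0=L\log k$.

\subsection{Recovery Results}
Expectations below are over the randomness of the scheme only. The proof is given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \ref{a:inj} and \ref{a:init}. Let $\kappa_0=(1-\mu)/\mu$, choose $\kappa\in\,]\kappa_0,1[$, and set
\[
c=\frac{\kappa-\kappa_0}{480},\qquad \delta=y-A\xs,\qquad H=\Phi_0+L+m .
\]
\begin{enumerate}[label=(\roman*)]
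\item Run \ref{s:mse} with
\begin{equation}\label{eq:step}
\gamma\sigma^2\le c\quad\text{and}\quad\gamma\bigl((L+m)D^2+\norm{\delta}^2\bigr)\le c .
\end{equation}
There is $C=C(\mu,\kappa)$ such that, for all $T\ge1$,
\begin{equation}\label{eq:rate1}
\frac1T\sum_{\tau<T}\E\norm{x_\tau-\xs}^2\le\frac{C}{\lambda^2}\Bigl(\frac{H}{\gamma^2\sigma^2\,T^{1-\kappa}}+\frac{\norm{\delta}^2}{\gamma\sigma^2}\Bigr).
\end{equation}
\item If moreover $\delta=0$, then almost surely $x_\tau$ converges to $\xs$ at a linear rate.
\item Run \ref{s:l1} with $\gamma LD\le c$ and $\alpha\in[1/2-c,1/2[$. There is $C=C(\mu,\kappa,\alpha)$ such that, for all $T\ge1$,
\begin{equation}\label{eq:rate2}
\frac1T\sum_{\tau<T}\E\norm{x_\tau-\xs}^2\le\frac{C}{\lambda^2}\Bigl(\frac{mH}{\gamma^2\,T^{(1-2\alpha)(1-\kappa)}}+\frac{\norm{\delta}_1T^\alpha}{\gamma}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Discussion and Consequences}
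{\noindent\bf The three error terms.~}
Let $\xs$ be a projection of $\xb$ on $\Sigma$, take $\gamma\sigma^2=c$ in~\ref{s:mse}, and let $\widehat x_T=\frac1T\sum_{\tau<T}x_\tau$. Since $\norm\delta\le\norm A\dist(\xb,\Sigma)+\norm\varepsilon$, the bound~\eqref{eq:rate1} gives, with a new constant $C$,
\[
\bigl(\E\norm{\widehat x_T-\xb}^2\bigr)^{1/2}\le\frac C\lambda\sqrt{\frac{H}{\gamma T^{1-\kappa}}}+\Bigl(1+\frac{C\norm A}\lambda\Bigr)\dist(\xb,\Sigma)+\frac{C\norm\varepsilon}\lambda .
\]
This has the form of the bound in~\cite{bfq}, with the model in place of the range of the network. It requires no early stopping. The noise level need not be known either, since $\norm\delta\le\norm{y-Ax_0}+LD$ can be used in~\eqref{eq:step}. Scheme \ref{s:l1} is slower and must be stopped early on noisy data. Its interest is that it achieves exact recovery from exact data with no injected noise.

\medskip
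{\noindent\bf Where the prior comes from.~}
One step multiplies the weight $w_{\ell j}^2$ of an atom by a factor $(1-z)^2\approx\exp(-2z-z^2)$, up to normalization. The linear term is the only one seen by gradient flow. The quadratic term penalizes the atoms that are far from the current output of their head, and forces each head to concentrate. For instance, let $\Sigma=\{(-1,1),(0,0),(1,1)\}$, let $A$ read the first coordinate, and call the three weights $p_-,p_0,p_+$. The flow conserves $p_-p_+/p_0^2$, so it cannot reach $(0,0)$ from positive weights. Every small nonzero discrete step decreases this ratio.

With several heads, the difficulty is that they could concentrate on wrong atoms whose errors cancel. We prove that the variance of the heads is at most the time average of their squared bias, up to terms that we control. Condition~\eqref{eq:mu} bounds the squared bias by $\kappa_0$ times the variance, up to the residual. The two inequalities combine precisely when $\kappa_0<1$, that is, when $\mu>1/2$. The concentration mechanism is akin to Eldan's stochastic localization~\cite{eldan}, and the second-order expansion of multiplicative updates is classical in online learning~\cite{cms}.

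\medskip
{\noindent\bf Width against injectivity.~}
Any finite model can be stored in a single head. Identifiability then suffices, at the price of a width $|\Sigma|$. The factored width $Lk$ is exponentially smaller, and its price is $\mu>1/2$. Under that condition, a method designed for the model, such as changing one atom at a time, also has no spurious local minimum on exact data. Theorem~\ref{thm:main} says that fitting the data with the network already does this work.

\subsection{Probabilistic Bounds for Patch Models}
We call $\Sigma$ a patch model if the sets $\Sigma_\ell$ lie in mutually orthogonal subspaces.

\begin{corollary}\label{cor:gauss}
There are absolute constants $C_1,C_2$ with the following property. Let $\Sigma$ be a patch model, $\xb\in\R^n$, and $\xs$ a projection of $\xb$ on $\Sigma$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, with
\[
m\ge C_1L\log(2k).
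\]
With probability at least $1-e^{-m/C_1}$, \ref{a:inj} holds with $\lambda^2=8/9$ and $\mu=4/5$. On the same event, for every $\varepsilon$, scheme~\ref{s:mse} with the uniform initialization, $\kappa=1/3$, $\gamma\sigma^2=c$ and~\eqref{eq:step} satisfies
\[
\E\norm{\widehat x_T-\xb}^2\le C_2\Bigl(\frac m{\gamma T^{2/3}}+\dist(\xb,\Sigma)^2+\norm\varepsilon^2\Bigr).
\]
\end{corollary}

Suppose that each patch of $\xb$ lies on a compact set of dimension $s$, in the sense that it is covered by $(C_0/h)^s$ balls of radius $h$. Taking the centers as atoms, we get a root mean square error $O(h)$ per patch from $O(Ls\log(C_0/h))$ exact measurements, with width $L(C_0/h)^s$. Neither number depends on $n$, and the set need not be smooth.

\section{Lower Bounds}\label{sec:lower}
We first show that Theorem~\ref{thm:main} has no counterpart in continuous time. Split $[n]$ into $L$ windows $I_\ell$ of equal size, and let
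\begin{equation}\label{eq:spikes}
\Sigma_\ell=\{\pm e_i,\ \pm\rho e_i:\ i\in I_\ell\},\qquad\rho=1/(20n).
\end{equation}

\begin{proposition}\label{prop:flow}
Let $\xb$ be a sum of atoms of norm $\rho$, one from each set in~\eqref{eq:spikes}. For every $A$ and every $C^1$ loss $\loss$, the gradient flow of $\theta\mapsto\loss(Ag(u,\theta))$ from the uniform initialization satisfies
\[
\norm{g(u,\theta(t))-\xb}\ge\norm{P_{\ker A}\,\xb}-\tfrac1{10}\norm\xb\qquad\text{for all }t\ge0,
\]
where $P_{\ker A}$ is the orthogonal projector on $\ker A$.
\end{proposition}

For Gaussian $A$ with $m\le n$, the mean of $\norm{P_{\ker A}\xb}^2$ is $(1-m/n)\norm\xb^2$. The flow therefore needs $m$ of order $n$, whatever the loss and the stopping time. By Corollary~\ref{cor:gauss}, the discrete schemes recover $\xb$ exactly, from the same initialization, with $m$ of order $L\log(8n/L)$.

Our second lower bound concerns all algorithms. In the planted clique problem, one receives a random graph $G(N,1/2)$ in which a random set of $K$ vertices has been made a clique, and must find a clique of size $K$. It is widely conjectured that no polynomial-time algorithm does so with probability bounded away from zero when $3\log_2N\le K\le N^{0.49}$; see~\cite{jerrum,aks}, and~\cite{hk} for logarithmic $K$.

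\begin{theorem}\label{thm:hard}
Let $\mu_0\in\,]0,1/2[$. Suppose that a randomized polynomial-time algorithm takes rational $A,\Sigma_1,\dots,\Sigma_L$ and $y=A\xb$, and returns with probability at least $2/3$ a point within distance $1/3$ of $\xb$ whenever $\xb\in\Sigma$ and $A$ is $(\sqrt{\mu_0},\mu_0)$-injective on $\Sigma$ at $\xb$. Then, for some $K=O(\log N)$ with $K\ge3\log_2N$, the planted clique problem can be solved in polynomial time with probability at least $2/3-o(1)$. The reduction only uses instances in which $D$ is bounded in terms of $\mu_0$.
\end{theorem}

For fixed $\mu_0>1/2$ and bounded $D$, Theorem~\ref{thm:main} and Markov's inequality show that~\eqref{eq:sgd} performs this same task in polynomially many iterations. Under the conjecture, the worst-case threshold of the untrained network is therefore the best possible among efficient methods.

\section{Conclusion and Future Work}
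An overparametrized untrained network can enforce a nonconvex prior much smaller than its range. For sums of finite sets, restricted injectivity on the model suffices when $\mu>1/2$, and recovery is conditionally intractable when $\mu<1/2$. The prior is enforced by the second-order term of the discrete stochastic update, which gradient flow discards. Our analysis does not cover deterministic full-batch descent, and it keeps the output layer fixed, so the model must be known in advance. Natural next steps are to treat large deterministic steps, whose oscillations might replace the noise, and to learn the atoms from the measurements of several signals.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The two schemes are treated together, through four lemmas. We set $\eta=16c=(\kappa-\kappa_0)/30$, write $\E_\tau$ for the expectation given the draws before step $\tau$, and let $C$ denote constants with the dependence stated in the theorem.

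Let $p_{\ell j,\tau}=w_{\ell j,\tau}^2$, which is a probability vector in $j$. Inside a head, the index $j_\ell^\star$ is written $\star$. Define
\[
b_{\ell j}=A(v_{\ell j}-v_\ell^\star),\qquad \bb_{\ell,\tau}=\sum_jp_{\ell j,\tau}b_{\ell j},\qquad
d_\tau=\sum_\ell\bb_{\ell,\tau}=A(x_\tau-\xs),\qquad r_\tau=Ax_\tau-y=d_\tau-\delta .
\]
The variance, the squared bias and the potential of the heads are
\[
U_\tau=\sum_{\ell,j}p_{\ell j,\tau}\norm{b_{\ell j}-\bb_{\ell,\tau}}^2,\qquad
B_\tau=\sum_\ell\norm{\bb_{\ell,\tau}}^2,\qquad
\Phi_\tau=-\sum_\ell\log p_{\ell\star,\tau}\ge0 .
\]
Note that $\norm{b_{\ell j}-\bb_{\ell,\tau}}\le D$, $\norm{d_\tau}\le LD$, and $U_\tau+B_\tau=\sum_{\ell,j}p_{\ell j,\tau}\norm{b_{\ell j}}^2\le LD^2$.

For a unit vector $w_\ell$, we have $\partial g/\partial w_{\ell j}=2w_{\ell j}(v_{\ell j}-\sum_ip_{\ell i}v_{\ell i})$. Put
\[
a_\tau=2\gamma_\tau\nabla\loss_\tau(Ax_\tau),\qquad z_{\ell j,\tau}=\dotp{a_\tau}{b_{\ell j}-\bb_{\ell,\tau}},\qquad s_\tau=-2\sum_{i<\tau}a_i .
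\]
Since $\sum_jp_{\ell j,\tau}z_{\ell j,\tau}=0$, iteration~\eqref{eq:sgd} reads
\begin{equation}\label{eq:update}
p_{\ell j,\tau+1}=\frac{p_{\ell j,\tau}(1-z_{\ell j,\tau})^2}{1+\sum_ip_{\ell i,\tau}z_{\ell i,\tau}^2}.
\end{equation}
We write $(1-z)^2=e^{-2z-\chi(z)}$, with $\chi(z)=-2\log(1-z)-2z$. The series of the logarithm gives $|\chi(z)-z^2|\le|z|^3$ for $|z|\le1/3$. Hence
\begin{equation}\label{eq:chi}
(1-\eta)z^2\le\chi(z)\le(1+\eta)z^2\qquad\text{for }|z|\le\eta .
\end{equation}
Finally, define the following quantities for each scheme:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&\omega_\tau&\nu_\tau&P_\tau&N_\tau\\\hline
\text{\ref{s:mse}}&4\gamma^2\sigma^2&4\gamma^2\norm{r_\tau}^2&\gamma(\norm{r_\tau}^2+\norm{d_\tau}^2)&2\gamma\norm\delta^2\\
\text{\ref{s:l1}}&4\gamma_\tau^2/m&0&\gamma_\tau\norm{d_\tau}_1/m&8\gamma_\tau\norm\delta_1/m
\end{array}
\]
We have $a_\tau=2\gamma(r_\tau-\sigma\xi_\tau)$ in~\ref{s:mse}, and $a_\tau=2\gamma_\tau\sign((r_\tau)_{i_\tau})e_{i_\tau}$ in~\ref{s:l1}. In both cases,
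\begin{equation}\label{eq:cov}
\omega_\tau I\preceq\E_\tau[a_\tau a_\tau^\top]\preceq(\omega_\tau+\nu_\tau)I .
\end{equation}

\begin{lemma}\label{lem:bias}
For all $\tau$, $\lambda^2\norm{x_\tau-\xs}^2\le U_\tau+\norm{d_\tau}^2$ and $B_\tau\le\kappa_0U_\tau+2\norm{d_\tau}^2$.
\end{lemma}
\begin{proof}
Draw one atom in each head, independently, with laws $p_{\ell\cdot,\tau}$. Their sum $X\in\Sigma$ has mean $x_\tau$. By independence, the mean of $\norm{A(X-\xs)}^2$ is $U_\tau+\norm{d_\tau}^2$. Averaging the square of~\eqref{eq:lambda} and using Jensen's inequality gives the first claim. Averaging~\eqref{eq:mu} gives $U_\tau+\norm{d_\tau}^2\ge\mu(U_\tau+B_\tau)$, and the second claim follows from $1/\mu\le2$.
\end{proof}

\begin{lemma}\label{lem:step}
For all $\tau,\ell,j$, we have $|z_{\ell j,\tau}|\le\eta$, $\omega_\tau U_\tau\le1$, and
\begin{align}
4\omega_\tau\norm{d_\tau}^2+2\nu_\tau LD^2&\le\eta P_\tau,\label{eq:small}\\
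\sum_\ell\E_\tau\chi(z_{\ell\star,\tau})&\le(\kappa_0+\eta)\omega_\tau U_\tau+\eta P_\tau,\label{eq:true}\\
\E_\tau\Phi_{\tau+1}&\le\Phi_\tau-P_\tau+N_\tau+4\omega_\tau U_\tau.\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
We omit the index $\tau$ on all quantities except $\gamma_\tau$. In~\ref{s:mse}, condition~\eqref{eq:step} gives
\[
|z_{\ell j}|\le2\gamma(LD+\norm\delta+\sigma\sqrt m)D\le6c,\qquad\omega U\le4c^2,
\]
as well as $4\omega\le\eta\gamma$ and $2\nu LD^2\le\eta\gamma\norm r^2$. In~\ref{s:l1}, we have $|z_{\ell j}|\le2\gamma D\le2c$ and $\omega U\le4c^2$, and $\norm d^2\le LD\norm d_1$ gives $4\omega\norm d^2\le16\gamma LD\,P\le\eta P$. This proves the first two claims and~\eqref{eq:small}.

Since $b_{\ell\star}=0$, we have $z_{\ell\star}=-\dotp a{\bb_\ell}$. By~\eqref{eq:chi}, \eqref{eq:cov} and Lemma~\ref{lem:bias},
\[
\sum_\ell\E_\tau\chi(z_{\ell\star})\le(1+\eta)(\omega+\nu)B\le(\kappa_0+\eta)\omega U+4\omega\norm d^2+2\nu LD^2,
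\]
and~\eqref{eq:true} follows from~\eqref{eq:small}.

By~\eqref{eq:update} and $\log(1+t)\le t$,
\[
\E_\tau\Phi_{\tau+1}-\Phi_\tau\le-2\dotp{\E_\tau a}d+2(\omega+\nu)(U+B).
\]
Lemma~\ref{lem:bias} gives $U+B\le2U+2\norm d^2$. With $U+B\le LD^2$ and~\eqref{eq:small}, the last term is at most $4\omega U+\eta P$. In~\ref{s:mse},
\[
-2\dotp{\E_\tau a}d=-4\gamma\dotp rd=-2P+N,
\]
because $d-r=\delta$. In~\ref{s:l1}, we have $\dotp{\sign r}d=\norm r_1+\dotp{\sign r}\delta\ge\norm d_1-2\norm\delta_1$, so that
\[
-2\dotp{\E_\tau a}d=-\tfrac{4\gamma_\tau}m\dotp{\sign r}d\le-4P+N.
\]
Both cases give~\eqref{eq:descent}.
\end{proof}

The next lemma is the main step. It bounds the present variance by a fraction of the past variances. Let $S_\tau=\sum_{i\le\tau}\omega_i$.

\begin{lemma}\label{lem:loc}
For all $\tau\ge0$,
\[
(1-2\eta)S_\tau\,\E U_\tau\le\Phi_0+1+\E\dotp{s_\tau}{d_\tau}+\sum_{i<\tau}\E\bigl[(\kappa_0+\eta)\omega_iU_i+\eta P_i\bigr].
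\]
\end{lemma}
\begin{proof}
Fix a head and omit its index. Put
\[
X_j=\sum_{i<\tau}\chi(z_{j,i}),\qquad Y_j=(1-2\eta)\sum_{i<\tau}\omega_i\norm{b_j-\bb_i}^2 ,
\]
where $\bb_i$ is the mean of the head at time $i$. For $|z|\le\eta$, \eqref{eq:chi} and $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give $e^{-\chi(z)}\le1-(1-2\eta)z^2$. With~\eqref{eq:cov},
\[
\E_ie^{-\chi(z_{j,i})}\le\exp\bigl(-(1-2\eta)\omega_i\norm{b_j-\bb_i}^2\bigr).
\]
Successive conditioning yields $\E e^{Y_j-X_j}\le1$ for every $j$.

Since $z_{j,i}-z_{\star,i}=\dotp{a_i}{b_j}$, iterating~\eqref{eq:update} gives
\[
\frac{p_{j,\tau}}{p_{\star,\tau}}=\frac{p_{j,0}}{p_{\star,0}}\exp\bigl(\dotp{s_\tau}{b_j}-X_j+X_\star\bigr).
\]
Therefore
\[
\sum_jp_{j,\tau}e^{Y_j-\dotp{s_\tau}{b_j}}=\frac{p_{\star,\tau}}{p_{\star,0}}\,e^{X_\star}\sum_jp_{j,0}e^{Y_j-X_j}.
\]
Take logarithms, apply Jensen's inequality on the left, and use $p_{\star,\tau}\le1$. The last sum has expectation at most $1$, so its logarithm has nonpositive expectation. We obtain
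\[
\E\sum_jp_{j,\tau}Y_j\le-\log p_{\star,0}+\E\dotp{s_\tau}{\bb_\tau}+\E X_\star .
\]
For every $i$, the sum $\sum_jp_{j,\tau}\norm{b_j-\bb_i}^2$ is at least the variance of the head at time $\tau$. Summing over the heads and using~\eqref{eq:true} proves the claim with $S_\tau-\omega_\tau$ in place of $S_\tau$ and without the term $1$. We conclude with $\omega_\tau U_\tau\le1$.
\end{proof}

We control $\dotp{s_\tau}{d_\tau}$ after a weighted summation. Set
\[
t_\tau=S_\tau/\omega_0,\qquad\beta_\tau=t_\tau^{-\kappa}\omega_\tau/S_\tau .
\]
Then $t_0=\beta_0=1$, and $\beta_\tau=(t_\tau-t_{\tau-1})t_\tau^{-1-\kappa}$ for $\tau\ge1$. Comparison with an integral gives
\begin{equation}\label{eq:weights}
\sum_{\tau>i}\beta_\tau\le\frac{t_i^{-\kappa}}\kappa,\qquad\sum_{\tau\ge0}\beta_\tau\le1+\frac1\kappa .
\end{equation}
For fixed $T$, define the finite sums
\[
\mathcal U=\sum_{\tau<T}t_\tau^{-\kappa}\omega_\tau\E U_\tau,\qquad
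\mathcal P=\sum_{\tau<T}t_\tau^{-\kappa}\E P_\tau,\qquad
\mathcal N=\sum_{\tau<T}t_\tau^{-\kappa}N_\tau .
\]

\begin{lemma}\label{lem:dual}
We have $\sum_{\tau<T}\beta_\tau\E\dotp{s_\tau}{d_\tau}\le2\eta\mathcal P+\mathcal N+C(L+m)$.
\end{lemma}
\begin{proof}
\emph{Scheme~\ref{s:mse}.} Here $t_\tau=\tau+1$ and $\beta_\tau=t_\tau^{-1-\kappa}$. Expanding $s_{\tau+1}=s_\tau-4\gamma(r_\tau-\sigma\xi_\tau)$ gives
\[
\dotp{s_\tau}{r_\tau}=\frac{\norm{s_\tau}^2-\E_\tau\norm{s_{\tau+1}}^2}{8\gamma}+2\gamma(\norm{r_\tau}^2+m\sigma^2).
\]
By~\eqref{eq:step} and $\norm{r_\tau}\le LD+\norm\delta$, the last term is at most $L+m$. Young's inequality gives $\dotp{s_\tau}\delta\le\norm{s_\tau}^2/(8\gamma t_\tau)+t_\tau N_\tau$. As $d_\tau=r_\tau+\delta$,
\[
\beta_\tau\E\dotp{s_\tau}{d_\tau}\le\frac{\beta_\tau(1+1/t_\tau)\E\norm{s_\tau}^2-\beta_\tau\E\norm{s_{\tau+1}}^2}{8\gamma}+\beta_\tau(L+m)+t_\tau^{-\kappa}N_\tau .
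\]
We have $s_0=0$, and $\beta_\tau(1+1/t_\tau)\le\beta_{\tau-1}$ for $\tau\ge1$. The fractions thus have a nonpositive sum, and~\eqref{eq:weights} concludes.

\emph{Scheme~\ref{s:l1}.} Let $q_\tau=\sum_{t<\tau}\gamma_te_{i_t}$ and $\Gamma_\tau=\sum_{t<\tau}\gamma_t$. Entrywise, $|s_\tau|\le4q_\tau$ and $\E q_\tau=\Gamma_\tau/m$. By independence, $\E\norm{q_\tau-\E q_\tau}^2\le\sum_{t<\tau}\gamma_t^2\le mS_\tau/4$. Moreover,
\[
\dotp{s_\tau}{d_\tau}\le\frac{4\Gamma_\tau}m\norm{d_\tau}_1+S_\tau\norm{d_\tau}^2+\frac{4\norm{q_\tau-\E q_\tau}^2}{S_\tau}.
\]
Multiplying by $\beta_\tau$ and using~\eqref{eq:small}, we get
\[
\beta_\tau\E\dotp{s_\tau}{d_\tau}\le(4\vartheta_\tau+\eta)\,t_\tau^{-\kappa}\E P_\tau+m\beta_\tau,\qquad
\vartheta_\tau=\frac{\gamma_\tau\Gamma_\tau}{\sum_{t\le\tau}\gamma_t^2}\le1 .
\]
The sequence $\vartheta_\tau$ depends only on $\alpha$ and tends to $(1-2\alpha)/(1-\alpha)<4c=\eta/4$. So $4\vartheta_\tau\le\eta$ except for at most $C$ indices. These indices contribute at most $C$, because $P_\tau\le\gamma LD\le1$. Summing over $\tau$ concludes.
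\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply~\eqref{eq:descent} by the nonincreasing weights $t_\tau^{-\kappa}$, take expectations and sum. Since $\Phi_\tau\ge0$,
\begin{equation}\label{eq:P}
\mathcal P\le\Phi_0+\mathcal N+4\,\mathcal U .
\end{equation}
Multiply the inequality of Lemma~\ref{lem:loc} by $\beta_\tau$ and sum. By~\eqref{eq:weights} and Lemma~\ref{lem:dual},
\[
(1-2\eta)\,\mathcal U\le CH+\mathcal N+2\eta\mathcal P+\frac1\kappa\bigl((\kappa_0+\eta)\,\mathcal U+\eta\mathcal P\bigr).
\]
Multiplying by $\kappa<1$ and inserting~\eqref{eq:P} gives $(\kappa-\kappa_0-15\eta)\,\mathcal U\le C(H+\mathcal N)$. The factor on the left equals $15\eta>0$. Together with~\eqref{eq:P} and~\eqref{eq:small}, this yields
\begin{equation}\label{eq:master}
\sum_{\tau<T}\omega_\tau t_\tau^{-\kappa}\,\E\bigl[U_\tau+\norm{d_\tau}^2\bigr]\le\mathcal U+\mathcal P\le C(H+\mathcal N).
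\end{equation}
By Lemma~\ref{lem:bias}, the bracket is at least $\lambda^2\norm{x_\tau-\xs}^2$.

(i) For $\tau<T$, we have $\omega_\tau t_\tau^{-\kappa}\ge4\gamma^2\sigma^2T^{-\kappa}$. Also $\mathcal N\le2\gamma\norm\delta^2T^{1-\kappa}/(1-\kappa)$. Thus~\eqref{eq:master} gives~\eqref{eq:rate1}.

(ii) Let $Z_\tau=\sum p_{\ell j,\tau}^{1/4}$, where the sum runs over the pairs with $b_{\ell j}\ne0$. By~\eqref{eq:lambda}, the other atoms equal $v_\ell^\star$. So $\norm{x_\tau-\xs}$ is at most a fixed multiple of $Z_\tau$. Since $\mathcal N=0$, \eqref{eq:master} and Lemma~\ref{lem:bias} show that $\sum_\tau(\tau+1)^{-\kappa}(U_\tau+B_\tau)$ is almost surely finite. Hence $\liminf Z_\tau=0$ almost surely.

For $|z|\le\eta$, we have $\sqrt{1-z}\le1-z/2-z^2/10$. Since $\sum_\ell\norm{\bb_{\ell,\tau}}\le DZ_\tau$ and $r_\tau=d_\tau$,
\[
|\E_\tau z_{\ell j,\tau}|\le2\gamma D^2Z_\tau,\qquad
\E_\tau z_{\ell j,\tau}^2\ge\omega_0\max(\norm{b_{\ell j}}-DZ_\tau,0)^2 .
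\]
By~\eqref{eq:update}, there are thus constants $\zeta>0$ and $\varrho\in\,]0,1[$ such that $\E_\tau Z_{\tau+1}\le\varrho Z_\tau$ whenever $Z_\tau\le\zeta$. Fix $h\in\,]0,1[$, and let $\tau_0$ be the first time at which $Z_\tau\le h\zeta$. It is almost surely finite. The process $(\varrho^{-i}Z_{\tau_0+i})_{i\ge0}$, stopped when it first exceeds $\zeta$, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $\zeta$ with probability at least $1-h$. As $h$ is arbitrary, $Z_\tau=O(\varrho^\tau)$ almost surely.

(iii) Here $(\tau+1)^{1-2\alpha}\le t_\tau\le(\tau+1)^{1-2\alpha}/(1-2\alpha)$. For $\tau<T$, it follows that
\[
T\omega_\tau t_\tau^{-\kappa}\ge\frac{\gamma^2}{Cm}T^{(1-2\alpha)(1-\kappa)},\qquad
\mathcal N\le\frac{C\gamma\norm\delta_1}mT^{1-\alpha-\kappa(1-2\alpha)} .
\]
Inserting these bounds in~\eqref{eq:master} gives~\eqref{eq:rate2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
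\begin{proof}
For a fixed $v\ne0$ and $t\in\,]0,1[$, the probability that $|\norm{Av}^2-\norm v^2|\ge t\norm v^2$ is at most $2e^{-mt^2/8}$ \cite[Example~2.11]{wainwright}. We apply this with $t=1/9$ to the vectors $x-\xs$ for $x\in\Sigma$, to the vectors $v_{\ell j}-v_\ell^\star$, and to $\xb-\xs$. There are at most $3(2k)^L$ of them, so the total failure probability is at most $e^{-m/C_1}$ when $C_1$ is large enough. Outside the failure event, orthogonality gives
\[
\norm{A(x-\xs)}^2\ge\tfrac89\norm{x-\xs}^2=\tfrac89\sum_\ell\norm{v_\ell-v_\ell^\star}^2\ge\tfrac45\sum_\ell\norm{A(v_\ell-v_\ell^\star)}^2 .
\]
Hence $\kappa_0=1/4<\kappa$. Moreover, $\norm\delta\le2\dist(\xb,\Sigma)+\norm\varepsilon$ and $H\le2m$. The error bound follows from~\eqref{eq:rate1}, Jensen's inequality and the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}
\begin{proof}
Write $x(t)=g(u,\theta(t))$. The flow preserves each $\norm{w_\ell}$, and
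\[
\frac{d}{dt}\log p_{\ell j}=-4\Bigl\langle A^\top\nabla\loss(Ax(t)),\,v_{\ell j}-\sum_ip_{\ell i}v_{\ell i}\Bigr\rangle .
\]
At any given time there is therefore $h\in\ran A^\top$ such that, within each head, $p_{\ell j}$ is proportional to $\exp\dotp h{v_{\ell j}}$. For $i\in I_\ell$, this gives
\[
x_i=\frac{\sinh h_i+\rho\sinh(\rho h_i)}{\sum_{i'\in I_\ell}\bigl(\cosh h_{i'}+\cosh(\rho h_{i'})\bigr)} .
\]
If $\norm x>2\norm\xb$, then $\norm{x-\xb}>\norm\xb$ and we are done. Otherwise, all entries of $x$ are at most $2\rho\sqrt L$ in absolute value. Let $n_0=n/L$ and $h_{\max}=\max_{i\in I_\ell}|h_i|$. At an index attaining this maximum, $|x_i|\ge\tanh(h_{\max})/(2n_0)$. Hence $\tanh h_{\max}\le4n_0\rho\sqrt L\le1/5$ and $\cosh h_{\max}\le1.021$.

Since $1\le\sinh(t)/t\le\cosh t$ and $\rho\le1/20$, each $2n_0x_i$ equals $h_i$ times a factor in $[0.97,1.03]$. Thus
\[
\norm{P_{\ker A}\,x}\le\norm{x-h/(2n_0)}\le0.04\norm x\le0.08\norm\xb .
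\]
The claim follows from $\norm{x-\xb}\ge\norm{P_{\ker A}(\xb-x)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
The reduction uses color coding~\cite{ayz} and the standard device of testing the consistency of local assignments. The notation of this proof is independent of Appendix~\ref{app:main}. Fix an integer $q\ge4$ with $(1-3/q)/2\ge\mu_0$, and set
\[
t=3q^4,\qquad J=\lceil(qt+2)\log_2N\rceil,\qquad K=tJ .
\]
We assume that $N\ge K$.

\emph{Construction.} Color the vertices independently and uniformly with $K$ colors, and arrange the colors in $J$ groups of $t$. A \emph{label} of a group is a choice of one vertex of each of its colors. Two labels of different groups are \emph{adjacent} if all $t^2$ edges between them are present.

The heads are the subsets $S$ of $q$ groups. The atoms of $S$ are the assignments of pairwise adjacent labels to its groups. Each atom is represented by its own canonical basis vector, and atoms are repeated so that all heads have the same size. If a head has no atom, the coloring is discarded. Each group belongs to $Q=\binom{J-1}{q-1}$ heads.

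For $x\in\R^n$ and $g\in S$, let $x_{S,g}$ be the vector indexed by the labels of $g$ whose entry at a label is the sum of the coordinates of $x$ over the atoms of $S$ that use this label. Define
\[
Ax=\Bigl(x_{S,g}-\frac1Q\sum_{S'\ni g}x_{S',g}\Bigr)_{S,\ g\in S},\qquad y=0 .
\]
The instance can be built in time polynomial in $N$. If two atoms $v,v'$ of one head differ on $r$ groups, then
\begin{equation}\label{eq:single}
\norm{A(v-v')}^2=2r(1-1/Q).
\end{equation}
In particular, $D^2\le2q$.

Condition on the planted set and on a coloring that gives its vertices $K$ distinct colors. The edges not contained in the planted set are still independent fair coins. In each group, call the label made of planted vertices \emph{true} and the others \emph{false}. Let $\xb\in\Sigma$ use only true labels. Then $A\xb=0=y$.

\emph{A property of the random graph.} Let $W$ be a set of false labels, with at most $q$ in each group, and let $j(W)$ be the number of groups that it meets. Two distinct groups are \emph{linked} if a label of $W$ in one of them is adjacent to a label of the other that is true or belongs to $W$. Let $\Lambda(W)$ be the number of linked pairs. We claim that, with probability at least $1-1/(N-1)$,
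\begin{equation}\label{eq:links}
\Lambda(W)\le j(W)J/q^4\qquad\text{for all such }W.
\end{equation}
Fix $W$ with $j(W)=j\ge1$. At most $jJ$ pairs of groups can be linked. These events are independent, because they depend on disjoint sets of edges. A false label contains a vertex outside the planted set, so it is adjacent to a given label of another group with probability at most $2^{-t}$. Each pair is therefore linked with probability at most $(q+1)^22^{-t}\le2^{-2q^4}$. A union bound over the set of linked pairs shows that $W$ violates~\eqref{eq:links} with probability at most
\[
2^{jJ}\,2^{-2jJ}\le N^{-(qt+2)j}.
\]
There are at most $(JN^{qt})^j\le N^{(qt+1)j}$ such sets $W$. Summing over $j\ge1$ proves the claim.

\emph{Restricted injectivity.} Assume~\eqref{eq:links}, and take $x\in\Sigma$. For a label $a$ of a group $g$, let $\pi(a)$ be the fraction of the heads containing $g$ that use $a$ in $x$. Let $f_g$ be the total mass of the false labels of $g$, and $F=\sum_gf_g$. Then
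\begin{equation}\label{eq:energy}
\norm{A(x-\xb)}^2=Q\Bigl(\sum_g\bigl(1-(1-f_g)^2\bigr)-\sum_{a\text{ false}}\pi(a)^2\Bigr)\ge Q\Bigl(F-\sum_{a\text{ false}}\pi(a)^2\Bigr).
\end{equation}
Let $W$ be the set of false labels with $\pi(a)\ge1/q$. It has at most $q$ labels in each group, $j(W)\le qF$, and
\[
\sum_{a\text{ false}}\pi(a)^2\le\frac Fq+\sum_{a\in W}\pi(a).
\]
The number of uses of labels of $W$ by the heads is $Q\sum_{a\in W}\pi(a)$. We count these uses in two cases.

Suppose that a head contains no linked pair and uses a label of $W$. Its other labels are adjacent to that one, so they are neither true nor in $W$. It thus uses exactly one label of $W$ and $q$ false labels. False labels are used $QF$ times in total, so such heads account for at most $QF/q$ uses.

The number of heads that contain a linked pair is at most $\Lambda(W)\binom{J-2}{q-2}\le\Lambda(W)Qq/J$. Each accounts for at most $q$ uses. By~\eqref{eq:links}, their total is at most $Qj(W)/q^2\le QF/q$.

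Altogether $\sum_{a\text{ false}}\pi(a)^2\le3F/q$, and~\eqref{eq:energy} gives
\[
\norm{A(x-\xb)}^2\ge(1-3/q)QF\ge\mu_0\cdot2QF .
\]
By~\eqref{eq:single}, the sum on the right of~\eqref{eq:mu} is at most $2QF$. Also $\norm{x-\xb}^2\le2QF$, since at most $QF$ heads use a false label. Hence $A$ is $(\sqrt{\mu_0},\mu_0)$-injective on $\Sigma$ at $\xb$.

\emph{Conclusion.} On such an instance, the supposed algorithm returns a point within $1/3$ of $\xb\in\{0,1\}^n$ with probability at least $2/3$. Rounding gives $\xb$, and hence the planted clique. A random coloring gives distinct colors to the planted vertices with probability $K!/K^K\ge e^{-K}$, and $e^K=N^{O(1)}$. We run the procedure on $\lceil Ne^K\rceil$ independent colorings and keep any output that is a clique of size $K$. With probability at least $1-e^{-N}$, one of these colorings is suitable. The first suitable one is independent of the random edges, so the analysis above applies to it. The overall success probability is at least $2/3-o(1)$.
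\end{proof}

\end{document}
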